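# Expensive control of chaotic long-time averages: an entropy formula and a square-root law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the main term of the optimal long-time average cost of a chaotic system under expensive polynomial state feedback. The cost is the average observed from almost every initial state, and the size and gain of the feedback are limited by a small constant $\kappa$. We assume a uniformly hyperbolic attractor whose linearised Poincaré flow contracts areas, so that it has one positive Lyapunov exponent, and an actuator that affects the unstable direction somewhere. As the price of control grows, the optimal cost tends to the least average over those invariant measures whose exponent can be lowered to their entropy by linear feedback of gain $\kappa$. This value can be approached at any price, with feedback of arbitrarily small amplitude. If the cost has asymptotic variance $\sigma^2>0$, the reduction is $\sigma\sqrt{2\bar w\kappa}+O(\kappa)$, where $\bar w$ is an explicit mean sensitivity to the actuator. The lower bound on the cost also holds with any number of positive exponents. The existence proof is not constructive, and the degree of the feedback must grow without bound.

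## 1 Introduction

When a chaotic flow cannot be stabilised at reasonable expense, one would still like to lower a long-time average such as the mean drag. Following [2], Huang, Jin, Lasagna, Chernyshenko and Tutty [1] minimised an upper bound on the average, over polynomial feedbacks $u$ penalised by $|u|^2/\epsilon$. They sought the main terms of the optimum as $\epsilon\to0$, expecting that a tight bound would carry the actual average down with it.

The best such bound is now known to equal the largest average over all trajectories [3]. In a chaotic system this usually differs from the average that is observed. The question behind [1] therefore remains: by how much can expensive feedback reduce the observed average?

Two kinds of answer are available. Control by tiny perturbations [4] stabilises a periodic orbit with vanishing effort, but its gain must be large enough to overcome the instability. Linear response theory [5] treats a fixed smooth perturbation of small size and gives a proportional change. That change has been prescribed for expanding maps [6], and optimised over Sobolev balls for hyperbolic maps [7]. Hölder estimates are also known for Anosov maps [8]. To our knowledge, the optimum for a given bound on the gain has not been determined for any chaotic attractor.

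We determine it for small gains, for hyperbolic attractors that contract areas transversally to the flow. The only obstruction turns out to be Pesin's entropy formula. The best reduction is proportional to the square root of the gain, so it is far larger than linear response suggests. It persists as $\epsilon\to0$, whereas the upper bound can fall by only $O(\epsilon)$.

The lower bound on the cost uses a known mechanism, the square-root relation between deviations of averages and loss of entropy [9, 10]. The gap between exponents and entropy also governs data rates in control [11]. The main work is to show that this lower bound is attained with the given actuator, with no loss in gain, and from almost every initial state. The construction is related to Bowen's horseshoe of positive measure [12], to the selection of physical measures by $C^1$ perturbations [13], and to the modification of derivatives on horseshoes [14]. It uses a Lusin-type lemma of a kind known in geometric measure theory [15, 16].

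Section 2 collects the background. Section 3 states the results and outlines the design of the controller. Section 4 treats several unstable directions, Section 5 gives an example, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Background

### 2.1 Physical measures and entropy

Let $f$ be a smooth vector field on $\mathbb R^n$ with flow $\phi^t$. Let $D$ be a compact region into which $f$ points strictly. We assume throughout that $\Lambda=\bigcap_{t\ge0}\phi^t(D)$ is a transitive, uniformly hyperbolic attractor, without equilibria and not a single periodic orbit.

Measures are invariant probability measures unless stated otherwise, and $\mu(\psi)=\int\psi\,d\mu$. Write $h(\mu)$ for the entropy and $\lambda(\mu)$ for the mean sum of the positive Lyapunov exponents. The *defect* is
$$\Delta(\mu)=\lambda(\mu)-h(\mu).$$
We use four standard facts [17, 18].

**(F1)** The defect is affine, lower semicontinuous and nonnegative. It vanishes only for the physical (SRB) measure $\mu_0$. This measure is ergodic, has full support, has continuous positive densities on unstable manifolds, and gives the time averages of almost every point of $D$. Nonnegativity also holds for $C^1$ fields (Ruelle's inequality).

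**(F2)** For Hölder $\psi$, the function $p(t)=\max_\mu[t\mu(\psi)-t\mu_0(\psi)-\Delta(\mu)]$ is analytic. It satisfies $p(0)=p'(0)=0$ and
$$p''(0)=\sigma_\psi^2:=\lim_{T\to\infty}\frac1T\int\Big(\int_0^T(\psi\circ\phi^t-\mu_0(\psi))\,dt\Big)^2d\mu_0 .$$
The maximiser $\mu_t$ satisfies $\mu_t(\psi)-\mu_0(\psi)=p'(t)$ [19]. In particular, for every $\mu$ and small $t>0$,
$$|\mu(\psi)-\mu_0(\psi)|\le \Delta(\mu)/t+\sigma_\psi^2t/2+O(t^2).\tag{1}$$

**(F3)** For every $\mu$, every neighbourhood of $\mu$ and every $\delta>0$, there is a compact invariant $\Omega\subset\Lambda$ such that all measures on $\Omega$ lie in that neighbourhood and one of them has entropy above $h(\mu)-\delta$. This is [20] applied to Bowen's symbolic coding.

**(F4)** If there is one positive exponent, the weak-stable manifolds form a $C^1$ foliation of codimension one near $\Lambda$. Its tangent planes depend continuously on the field in the $C^1$ topology [21].

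### 2.2 Closed-loop dynamics near the attractor

Consider
$$\dot x=F_u(x):=f(x)+G(x)u(x),\qquad u(x)\in\mathbb R^m,\tag{2}$$
with $G$ smooth. Fix a closed ball containing $D$ in its interior. Let $\|u\|$ and $\operatorname{Lip}u$ be the supremum norm and the Lipschitz constant on that ball. Matrices carry the Euclidean operator norm. All feedbacks below satisfy $\|u\|,\operatorname{Lip}u\le2\kappa_0$, where $\kappa_0<1$ is small. The letters $c,M$ denote positive constants that depend only on the system and the cost, and may change from line to line.

Let $\Pi_x$ be the orthogonal projection onto $N_x=f(x)^\perp$. Take an orbit $x(t)$ in $\Lambda$ and a small $\xi(t)\in N_{x(t)}$. Then $x+\xi$ is a reparametrised orbit of (2) exactly when
$$\dot\xi=R(x,\xi,u(x+\xi)),\tag{3}$$
where
$$R(x,\xi,v)=\tau\,[f(x+\xi)+G(x+\xi)v]-f(x),\qquad \tau=\frac{|f(x)|^2-\xi\cdot Df(x)f(x)}{f(x)\cdot[f(x+\xi)+G(x+\xi)v]}.$$
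The function $R$ is smooth, with linear part $A(x)\xi+B(x)v$, where $B=\Pi G$. The equation $\dot\xi=A\xi$ defines the linearised Poincaré flow $\Psi^t$, with hyperbolic splitting $N=N^u\oplus N^s$.

For a small continuous field $E$ of maps $N_x\to N_x$, the equation $\dot\xi=(A+E)\xi$ is hyperbolic with uniform constants. Let $P_E$ be its unstable projection, $J_E$ the growth rate of volume in its unstable bundle, and $\lambda_E(\mu)=\mu(J_E)$.

**Lemma 1.** *For Lipschitz $u$ there is a unique small continuous section $\xi_u$ of $N$ that solves (3) along every orbit in $\Lambda$. Let $\tau_u$ be the corresponding value of $\tau$, and put $H_u=\mathrm{id}+\xi_u$. Then*
$$\|\xi_u-\xi_{u'}\|+\|\tau_u-\tau_{u'}\|\le M\|u-u'\|,\qquad \mu(|\xi_u|+|\tau_u-1|)\le M\mu(|u\circ H_u|).\tag{4}$$
*If $u$ is $C^1$, the closed-loop invariant measures in $D$ are the normalised measures $\mu^u\propto(H_u)_*(\tau_u\mu)$, and*
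$$h(\mu^u)=\frac{h(\mu)}{\mu(\tau_u)},\qquad \lambda(\mu^u)=\frac{\lambda_{E_u}(\mu)}{\mu(\tau_u)},\qquad E_u=B\,(Du\circ H_u)\,\Pi+O(|\xi_u|+|u\circ H_u|).\tag{5}$$

*Proof.* Write (3) as $\xi=\mathcal G(R-A\xi)$, where $\mathcal G$ is the Green operator of $\Psi^t$. Its kernel is bounded by $Me^{-c|t|}$, and $R-A\xi$ has a small Lipschitz constant in $\xi$. The contraction principle gives $\xi_u$ and the first estimate. For the second, integrate
$$|\xi_u|\le M\int e^{-c|t|}\,(|\xi_u|^2+|u\circ H_u|)\circ\phi^t\,dt$$
against $\mu$ and absorb the quadratic term.

For $C^1$ feedback, $H_u$ is the homeomorphism onto the closed-loop attractor $\Lambda_u$ given by structural stability [18]. Abramov's formula and the linearisation of (3) give (5). ∎

For smooth $u$, facts (F1)–(F4) apply to the closed loop, and $\mu_u$ denotes its physical measure. By Lemma 1, entropy is upper semicontinuous jointly in the measure and in $u$, for uniform convergence of $u$. The exponents are jointly continuous for $C^1$ convergence.

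## 3 Expensive control of physical averages

### 3.1 Problem formulation

Let $\Phi$ be a smooth cost function, and put $\bar\Phi=\mu_0(\Phi)$ and $\sigma=\sigma_\Phi$. Define
$$\mathcal C(\epsilon,\kappa)=\inf\big\{\mu_u(\Phi+|u|^2/\epsilon):\ u\text{ polynomial},\ \|u\|\le\kappa,\ \operatorname{Lip}u\le\kappa\big\}.$$
The quantity being minimised is the long-time average cost from almost every initial state in $D$.

A *gain field* is a continuous $m\times n$ matrix field $K$ on $\Lambda$ with $K=K\Pi$. The least exponent that linear feedback of gain $\kappa$ can produce on $\mu$ is
$$\ell_\kappa(\mu)=\inf_{\|K\|\le\kappa}\lambda_{BK}(\mu).$$
The candidate for the optimal cost involves only measures of the uncontrolled system:
$$\boxed{\ \Gamma(\kappa)=\inf\{\mu(\Phi):\ \ell_\kappa(\mu)\le h(\mu)\}.\ }\tag{6}$$

Let $w(x)$ be the sum of the singular values of $P_0B(x)$, and put $\bar w=\mu_0(w)$. With one positive exponent, $w=|G^Tp|$. Here $p$ is normal to the weak-stable plane and has inner product one with a unit vector of $N^u$. **We assume throughout that $\bar w>0$.** This says that the actuator affects the unstable directions at some point of $\Lambda$.

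The main theorem also assumes area contraction:

**(A)** $\ \|\wedge^2\Psi^t(x)\|\le Me^{-\beta_0t}$ for some $\beta_0>0$, all $x\in\Lambda$ and all $t\ge0$.

Condition (A) forces $\dim N^u=1$. In $\mathbb R^3$ it holds whenever $\nabla\cdot f<0$.

**Lemma 2.** *Uniformly in $\mu$:*

1. $|\lambda_E(\mu)-\lambda_{E'}(\mu)|\le M\mu(|E-E'|)$;
2. $\ell_\kappa(\mu)=\lambda(\mu)-\kappa\mu(w)+O(\kappa^2)$;
3. *$\ell_\kappa$ is affine on every segment of measures that ends at $\mu_0$.*

*Proof.* The unstable bundle for $E+sE'$ is the graph of a map of size $O(s)$ over that for $E$. Measuring volume after projection by $P_E$ gives the standard formula (compare [22])
$$\frac{d}{ds}\lambda_{E+sE'}(\mu)\Big|_{s=0}=\mu(\operatorname{tr}P_EE').$$
This proves 1. Since $P_E=P_0+O(\|E\|)$, it also gives $\lambda_{BK}(\mu)=\lambda(\mu)+\mu(\operatorname{tr}P_0BK)+O(\kappa^2)$. Minimising over $K$ proves 2.

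Because $\mu_0$ is ergodic, every measure is a convex combination of $\mu_0$ and some $\mu'$ singular to it. Nearly optimal gain fields for $\mu_0$ and $\mu'$ can be joined by a continuous cutoff that nearly separates the two measures. By 1, $\ell_\kappa$ is therefore convex on the segment between them. It is also concave, being an infimum of affine functions. ∎

In particular, for small $\kappa$,
$$h(\mu_0)-\ell_\kappa(\mu_0)\ge\kappa\bar w/2.\tag{7}$$

### 3.2 The optimal cost

**Theorem 1.** *Assume (A) and $\bar w>0$. There are $\kappa_0,M>0$ such that, for all $0<\kappa\le\kappa_0$ and all $\epsilon>0$,*
$$\Gamma(\kappa)-M\epsilon/\kappa\ \le\ \mathcal C(\epsilon,\kappa)\ \le\ \Gamma(\kappa).$$
*The upper bound remains true if $\|u\|$ is restricted by any smaller positive number.*

*Proof.* See Appendix A for the lower bound and Section 3.3 for the upper bound.

**Theorem 2.** *If $\sigma>0$ and $\bar w>0$, then as $\kappa\to0$,*
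$$\Gamma(\kappa)=\bar\Phi-\sigma\sqrt{2\bar w\kappa}+O(\kappa).$$

*Proof.* See Appendix A.

The condition $\sigma>0$ fails only when $\Phi$ has the same average on every periodic orbit in $\Lambda$ [19].

**Remark 1.** The upper bound on the average does not detect this reduction. Let $\mu$ maximise $\mu(\Phi)$, with value $C_0$, and put $r^2=\mu^u(|u|^2)$. By (4), the closed-loop cost on $\mu^u$ is at least $C_0-Mr+r^2/\epsilon\ge C_0-M^2\epsilon/4$. So no bound valid for all trajectories improves on $C_0$ by more than $O(\epsilon)$.

Theorem 1 also applies to $-\Phi$. Hence there are feedbacks that change the best bound arbitrarily little and raise the observed average by $\sigma\sqrt{2\bar w\kappa}+O(\kappa)$.

**Remark 2.** If the degree of $u$ is bounded, the optimal cost tends to $\bar\Phi$ as $\epsilon\to0$. Indeed, nearly optimal feedbacks then accumulate in $C^1$ at some $u$ with $\mu_u(|u|^2)=0$. This $u$ vanishes on $\Lambda_u$, so $\Lambda_u=\Lambda$. The dynamics on the unstable manifolds is unchanged, and so $\mu_u=\mu_0$. Thus the limits of large price and large degree do not commute.

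### 3.3 Design of the small-feedback controller

The design has two stages. The first weakens the instability of a set on which the cost is low, until orbits almost cease to escape from it.

**Proposition 1.** *Assume (A). Let $\Omega\subset\Lambda$ be compact and invariant, and let $\|K\|\le\kappa_0$. Suppose that some measure on $\Omega$ has $\lambda_{BK}<h$. Then for all $\delta,\eta>0$ there are a smooth $u_0$ and a measure $\nu$ on $\Omega$ with*
$$\|u_0\|\le\eta,\qquad \operatorname{Lip}u_0\le\|K\|+\eta,\qquad \Delta(\nu^{u_0})\le\delta .$$

*Proof.* See Appendix B.

A small defect does not yet make the low cost typical. The second stage achieves this with little further gain. Its constant must be independent of $u_0$, whose second derivatives are uncontrolled.

**Proposition 2.** *Assume (A) and $\bar w>0$. There are $\delta_0,M>0$ with the following property. Let $u_0$ be smooth, with $\|u_0\|,\operatorname{Lip}u_0\le\kappa_0$. Let $\Omega\subset\Lambda$ be compact and invariant. Suppose that $\nu^{u_0}(\Phi)<\Phi_*$ for every measure $\nu$ on $\Omega$, and that $\Delta(\nu^{u_0})\le\delta$ for one of them, where $0<\delta\le\delta_0$. Then for every $\eta>0$ there is a polynomial $u$ with*
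$$\|u-u_0\|\le\eta,\qquad \operatorname{Lip}(u-u_0)\le M\sqrt\delta,\qquad \mu_u(\Phi)\le\Phi_*+M\sqrt\delta .$$

*Proof.* See Appendix C.

*Proof of the upper bound in Theorem 1.* Let $\Phi_*>\Gamma(\kappa)$. Choose a measure admissible in (6) with average below $\Phi_*$, and mix it with a little of $\mu_0$. By (7) and Lemma 2, the result $\mu$ satisfies $\mu(\Phi)<\Phi_*$ and $\ell_\kappa(\mu)<h(\mu)$. Hence some $K$ with $\|K\|<\kappa$ has $\lambda_{BK}(\mu)<h(\mu)$.

By (F3) there is a set $\Omega$ on which every measure has average below $\Phi_*$ and some measure has $\lambda_{BK}<h$. Choose $\delta$ with $\|K\|+M\sqrt\delta<\kappa$, and apply Proposition 1 with $\eta$ small. By (4), the hypotheses of Proposition 2 hold. The resulting polynomial has gain at most $\kappa$, amplitude at most $2\eta$, and cost at most $\Phi_*+M\sqrt\delta+4\eta^2/\epsilon$. Let $\eta\to0$, then $\delta\to0$, then $\Phi_*\to\Gamma(\kappa)$. ∎

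## 4 More general case

The limits on performance do not need (A).

**Theorem 3.** *For any attractor as in Section 2.1 with $\bar w>0$, the lower bound in Theorem 1 holds, and so does Theorem 2. Moreover, for small $\kappa$, every smooth feedback with $\|u\|,\operatorname{Lip}u\le\kappa$ satisfies $|\mu_u(\Phi)-\bar\Phi|\le M\sqrt\kappa$.*

*Proof.* See Appendix A, which does not use (A).

Combining the three theorems, under (A) and with $\sigma,\bar w>0$ we obtain
$$c\sqrt\kappa\le\bar\Phi-\mathcal C(\epsilon,\kappa)\le M\sqrt\kappa$$
for small $\kappa$, uniformly in the price of control. Taking $G=I$ shows that, at such an attractor, $1/2$ is the exact Hölder exponent of the physical average under smooth perturbations measured in the $C^1$ norm.

The upper bound in Theorem 1 cannot hold for every hyperbolic attractor, as the end of the next section shows.

## 5 Illustrative example

Take the solenoid map $(q,z)\mapsto(2q,\ z/10+e^{iq}/2)$ of the solid torus, and suspend it with unit return time and clock variable $t$. Embed a neighbourhood of the attractor in some $\mathbb R^n$, and extend the field by a strong linear contraction in the normal directions. Then (A) holds. The hypotheses (A), $\bar w>0$ and hyperbolicity persist under $C^1$ perturbation, so they are also satisfied by polynomial systems.

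Let $\Phi=\omega(t)\cos q$, where $\omega\ge0$ is smooth, supported in $(0,1)$, and has integral one. The functions $\cos2^jq$ are orthogonal, so $\bar\Phi=0$ and $\sigma^2=1/2$. For any actuator with $\bar w>0$,
$$\lim_{\epsilon\to0}\mathcal C(\epsilon,\kappa)=-\sqrt{\bar w\kappa}+O(\kappa).$$
One admissible choice is the single input $G=\omega(t)\,\partial_q$. By contrast, the best bound valid for all trajectories is $1$, attained at $q=0$, and feedback lowers it by at most $O(\epsilon)$.

Now suspend the product of two solenoid maps. Let $\Phi$ be as above on the first factor, and let the input act only on the angle of the second. Again $\sigma,\bar w>0$, so $\Gamma(\kappa)<\bar\Phi$ for small $\kappa$. But no feedback affects the first factor, so $\mathcal C(\epsilon,\kappa)=\bar\Phi$. With two positive exponents, formula (6) can therefore fail.

## 6 Conclusion

For hyperbolic attractors satisfying (A), with an actuator that affects the unstable direction, the main term of the expensive-control problem at small gain is given by (6). To leading order the reduction depends on only two statistics of the uncontrolled system, $\sigma$ and $\bar w$. It is limited by the gain of the controller and not by the price of control.

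The results give no algorithm and no bound on the degree. They do not cover attractors that are not uniformly hyperbolic, such as the Lorenz attractor. The exact optimum with several positive exponents remains open.

## Appendix A: The lower bound and Theorems 2 and 3

Let $u$ be smooth with $\|u\|,\operatorname{Lip}u\le\kappa$. Write $\mu_u=\mu^u$ and $r^2=\mu_u(|u|^2)$. Since $\mu_u$ has zero defect, (5) gives $h(\mu)=\lambda_{E_u}(\mu)$. Use (4) and Lemma 2 with $K=(Du\circ H_u)\Pi$ to obtain
$$h(\mu)\ge\ell_\kappa(\mu)-Mr,\qquad |\mu_u(\Phi)-\mu(\Phi)|\le Mr,\qquad \Delta(\mu)\le M\kappa .$$
Inequality (1) with $t=\sqrt\kappa$ gives $|\mu(\Phi)-\bar\Phi|\le M\sqrt\kappa$. Since $r\le\kappa$, this proves the last claim of Theorem 3.

Put $s=\min\{1,2Mr/(\kappa\bar w)\}$. By (7) and Lemma 2, the measure $(1-s)\mu+s\mu_0$ is admissible in (6). Therefore $\Gamma(\kappa)\le\mu_u(\Phi)+Mr/\sqrt\kappa$, and
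$$\mu_u(\Phi)+r^2/\epsilon\ge\Gamma(\kappa)-Mr/\sqrt\kappa+r^2/\epsilon\ge\Gamma(\kappa)-M^2\epsilon/(4\kappa).$$
This is the lower bound.

For Theorem 2, note that the constraint in (6) reads $\Delta(\mu)\le\kappa\mu(w)+O(\kappa^2)$. The function $w$ is Hölder. By (1), $\Delta(\mu)=O(\kappa)$ therefore implies $\mu(w)=\bar w+O(\sqrt\kappa)$. So, for a suitable $M$, admissibility implies $\Delta(\mu)\le\kappa\bar w+M\kappa^{3/2}$ and is implied by $\Delta(\mu)\le\kappa\bar w-M\kappa^{3/2}$.

Put $t_*=\sqrt{2\bar w\kappa}/\sigma$. Inequality (1) with $t=t_*$ gives $\Gamma(\kappa)\ge\bar\Phi-\sigma\sqrt{2\bar w\kappa}-O(\kappa)$.

Conversely, the maximisers in (F2) for $\psi=-\Phi$ satisfy
$$\mu_t(\Phi)=\bar\Phi-\sigma^2t+O(t^2),\qquad \Delta(\mu_t)=tp'(t)-p(t)=\sigma^2t^2/2+O(t^3).$$
With $t=t_*-M_1\kappa$ and $M_1$ large, $\mu_t$ is admissible and gives the opposite inequality. ∎

## Appendix B: Proof of Proposition 1

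We first show that a derivative can be prescribed on a set that curves cannot follow. Compare [15, 16].

**Lemma 3.** *Let $K$ be a continuous $m\times n$ matrix field on a compact set $X\subset\mathbb R^n$. Suppose that every Lipschitz curve $\gamma$ satisfies $|K(\gamma)\gamma'|\le\theta|\gamma'|$ almost everywhere on $\gamma^{-1}(X)$. If $\theta'>m\theta$ and $\eta>0$, there is $v\in C_c^\infty(\mathbb R^n;\mathbb R^m)$ with $|v|<\eta$ and $|Dv|<\|K\|+\theta'$ everywhere, and $|Dv-K|<\theta'$ on $X$.*

*Proof.* Among continuous pairs $(v,Y)$ vanishing at infinity, the three inequalities, with $Y$ in place of $Dv$, define a nonempty open convex set. Suppose that it contains no pair $(v,Dv)$ with $v\in C_c^\infty$. By Hahn–Banach, some nonzero pair of finite measures $(\mathsf S,\mathsf T)$ is positive on this set and annihilates all such pairs. Thus $\operatorname{div}\mathsf T=\mathsf S$.

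Smirnov's theorem [23] states that a finite vector measure whose divergence is a finite measure is a superposition of Lipschitz curves, without cancellation of mass. Apply it to each row of $\mathsf T$. The hypothesis gives
$$\Big|\int_XK:d\mathsf T\Big|\le m\theta\|\mathsf T\|,$$
where total variation is taken in the norm dual to the operator norm.

Choose compactly supported continuous extensions $K_j$ of $K$, of norm $\|K\|$, that converge pointwise to $K1_X$. The convex set contains $(v,K_j+Y)$ whenever $\|v\|<\eta$ and $\|Y\|<\theta'$. Taking the infimum over these pairs and letting $j\to\infty$ gives
$$0\le(m\theta-\theta')\|\mathsf T\|-\eta\|\mathsf S\|<0,$$
a contradiction. ∎

We next record two cone estimates. Let $E$ be small. By (A), there are uniformly equivalent norms with the following properties. Unstable vectors of $A+E$ grow at a positive rate $\tilde J$ cohomologous to $J_E$, and stable vectors decay at a rate of at least $\tilde J+\beta_0/2$.

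Suppose that $\zeta(t)\in N_{\phi^tx}$ satisfies $|\dot\zeta-(A+E)\zeta|\le\beta|\zeta|$ with $\beta$ small. The unstable cones are then forward invariant and the stable cones backward invariant. Integrating within them gives
$$|\zeta(0)|\le M\exp\Big(M\beta T-\int_0^TJ_E\,dt\Big)|\zeta(T)|\qquad\text{if }|\zeta^u(0)|\ge\tfrac12|\zeta^s(0)|,\tag{8}$$
$$|\zeta(0)|\le M\exp\Big(M\beta T-\frac{\beta_0T}2-\int_{-T}^0J_E\,dt\Big)|\zeta(-T)|\qquad\text{if }|\zeta^s(0)|\ge\tfrac12|\zeta^u(0)|.\tag{9}$$

Extend $K$ continuously to a neighbourhood of $\Lambda$, keeping its norm and the identity $K=K\Pi$. Put $\Omega_u=H_u(\Omega)$ and
$$\pi(s)=\max_{\nu\text{ on }\Omega}\,[h(\nu)-\lambda_{sBK}(\nu)].$$
This is the topological pressure of $-J_{sBK}$ on $\Omega$. Hence, for every $r>0$, the set $\Omega$ is covered by Bowen balls of radius $r$ and length $T$, centred at points $x_i\in\Omega$, with
$$\sum_i\exp\Big(-\int_0^TJ_{sBK}(\phi^tx_i)\,dt\Big)\le e^{(\pi(s)+o(1))T}\qquad(T\to\infty).\tag{10}$$
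The same holds in backward time.

**Lemma 4.** *There is $c_1>0$ with the following property. Let $0<\delta\le1$, $\pi(s)\le-\delta$ and $\theta>0$. Let $u$ be Lipschitz, with $\|u\|$ small enough in terms of $K,\delta,\theta$. Suppose that*
$$|u(X')-u(X)-sK(X)(X'-X)|\le c_1\delta|X'-X|$$
*for all sufficiently close $X,X'$ near $\Omega_u$. Then every Lipschitz curve satisfies $|\Pi\gamma'|\le\theta|\gamma'|$ almost everywhere on $\gamma^{-1}(\Omega_u)$.*

*Proof.* Suppose not. Then there is an arbitrarily short $C^1$ arc $\mathcal L$ that meets $\Omega_u$ in positive length. Its chords are as close in direction as we wish to a unit vector $e$ with $|\Pi e|\ge\theta$.

Take two points $X,X'\in\mathcal L$ in the image under $H_u$ of one Bowen ball. For small $r$, their closed-loop orbits stay close to that of $H_u(x_i)$. They are therefore described by two solutions of (3) along $\phi^tx_i$. The difference $\zeta$ of these solutions is bounded, and it satisfies
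$$|\dot\zeta-(A+sBK)\zeta|\le(Mc_1\delta+o(1))|\zeta|,\qquad \zeta(0)=\Pi(X'-X)+o(1)|X'-X|.$$
Here $o(1)$ tends to zero as $\|u\|\to0$ and then $r\to0$. The second relation holds because $X$ and $X'$ reach the section $x_i+N_{x_i}$ by short motions almost parallel to $f$.

Consequently $|\zeta(0)|\ge\theta|X'-X|/2$, and the direction of $\zeta(0)$ is close to that of $\Pi e$. The cones in (8) and (9) overlap, so one of them contains all these vectors. Use forward Bowen balls in the first case and backward ones in the second.

By (10), $\mathcal L\cap\Omega_u$ is covered by sets whose diameters sum to at most $M\theta^{-1}e^{-\delta T/2}$, provided $c_1$ is small and $T$ is large. It therefore has zero length, a contradiction. ∎

We now prove the proposition. We may assume $\delta\le1$. The function $\pi$ is continuous and $\pi(1)>0$. Let $s_*$ be the least $s\in[0,1]$ with $\pi(s)\ge-\delta/2$. Consider the statement

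> $S(s)$: for every $\eta>0$ there is a smooth $u$ with $\|u\|\le\eta$, $\operatorname{Lip}u\le s\|K\|+\eta$, and $|Du-sK|\le\eta$ on $\Omega_u$.

The statement $S(0)$ is trivial. We show that $S(s)$ implies $S(s')$ whenever $s<s'\le s_*$ and $s'-s\le c_1\delta/4$. The difficulty is that the set $\Omega_u$ moves with $u$.

Fix a small $\eta$ and put $\theta=\eta/(4m)$. Take $u_0$ from $S(s)$ with a tolerance $\eta_0\le\eta/4$. Choose $\eta_0$ so small that Lemma 4, with $\delta/2$ in place of $\delta$, applies to amplitudes up to $2\eta_0$. Let
$$\mathcal V=\{v:\ \|v\|\le\eta_1,\ \operatorname{Lip}v\le(s'-s)\|K\|+\eta/2\}.$$
By (4) we can choose $\eta_1\le\eta_0$ so that $|Du_0-sK|<2\eta_0$ on $\Omega_{u_0+v}$ for all $v\in\mathcal V$. Lemma 4 then applies to every $u_0+v$. Lemma 3 supplies a smooth $\tilde v\in\mathcal V$ with
$$|D\tilde v-(s'-s)K|<\eta/2\quad\text{on }\Omega_{u_0+v}.\tag{11}$$

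Condition (11) is convex in $\tilde v$. By (4) it is open in $v$ for the uniform norm, in which $\mathcal V$ is compact. We use Browder's argument [24]. Cover $\mathcal V$ by finitely many open sets, on each of which a single $\tilde v_j$ satisfies (11), and take a subordinate partition of unity $\rho_j$. By Brouwer's theorem, $v\mapsto\sum_j\rho_j(v)\tilde v_j$ has a fixed point in the convex hull of the $\tilde v_j$. This fixed point is smooth and satisfies (11) with $\tilde v=v$. So $u_0+v$ proves $S(s')$.

Finitely many steps give $S(s_*)$. Let $\nu$ attain $\pi(s_*)$. As $\eta\to0$ in $S(s_*)$, we have $E_u\to s_*BK$ uniformly on $\Omega$ and $\tau_u\to1$. By (5) and Lemma 2, $\Delta(\nu^u)\to-\pi(s_*)\le\delta/2$. ∎

## Appendix C: Proof of Proposition 2

Write $F=F_{u_0}$, $\Lambda_F=\Lambda_{u_0}$ and $\alpha=\sqrt\delta$. The constants $c,M$ are independent of $u_0$ and $\delta$. Terms written $O(\cdot)$ and $o(1)$ may depend on both.

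### C.1 A cross-section

Choose a non-periodic point of $\Lambda$ at which $w>0$. Take it as the origin of coordinates $(x_1,z)$, with $f(0)$ along the $x_1$ axis. Let $S=\{x_1=0,\ |z|\le r_0\}$. The *tube* is the union of the $F$-orbit segments from $S$ to the plane $x_1=r_0$.

If $r_0$ and then $\kappa_0$ are small, two properties hold. First, by (F4), the weak-stable leaves of $F$ in the tube are the level sets of a $C^1$ first integral $y$, and $\nabla y\cdot Ge\ge c|\nabla y|>0$ for a fixed $e\in\mathbb R^m$. Second, the return time to the tube exceeds a number $t_0\ge1$ that we may take as large as we wish.

For the uncontrolled system, consider the intersection of $\Lambda\cap S$ with the local leaf through $0$. It has zero one-dimensional Hausdorff measure. This follows as in Lemma 4 from (9) and (10), with $u=0$, $E=0$ and $\Omega=\Lambda$, because the pressure is zero and $\beta_0>0$. The intersection is therefore totally disconnected.

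Let $Z$ be the set of its points that can be joined to $0$ by chains in it with steps at most $d$. As $d\to0$, the set $Z$ shrinks to $\{0\}$, and its distance from the rest of the intersection is at least $d$. Fix a small $d$.

Fix a short segment in $S$ through $0$, transversal to the leaves, and let $I$ be its image under $y$. Define
$$\Sigma=\{z\in S:\ \operatorname{dist}(z,Z)\le d/2,\ y(z)\in I\}.$$
Take the segment short enough and then $\kappa_0$ small enough. By compactness and the continuity of attractors and unstable manifolds:

- $\Lambda_F\cap\Sigma$ is a union of unstable arcs, each mapped diffeomorphically onto $I$ by $y$;
- each level set of $y$ in $\Lambda_F\cap\Sigma$ is within Hausdorff distance $d/5$ of $Z$.

In particular, any two points of such a level set are joined within it by at most $M$ steps of length at most $2d$.

For an invariant measure $\mu$, let $\mu_\Sigma$ be its flux measure on $\Sigma$, which counts crossings per unit time. Its mass is at most one. Let $\varpi$ be the flux of the physical measure of $F$. By (F1), $y_*\varpi$ has a continuous positive density. Reparametrise $y$ so that $y_*\varpi$ is Lebesgue measure on $I$. The properties above are unaffected.

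Let $\rho:I\to[0,1]$ be continuous, vanish near the ends of $I$, and equal one on the leaves through the middle half of the segment. Fix a continuous $0\le\varphi\le1$ with $\varphi(0)=1$. Take its support so small that each visit to it lasts less than unit time and accompanies a crossing of $\Sigma$ at which $\rho=1$. The function $\varphi$ can be chosen independently of $u_0$.

By (F1), $\Delta(\mu)+\mu(\varphi)$ has a positive minimum for the uncontrolled system. After decreasing $\kappa_0$ once more, Lemma 1 gives
$$\Delta(\mu)+\mu(\varphi)\ge c\quad\text{for all $F$-invariant }\mu.\tag{12}$$

### C.2 Moving the stable leaves

Let $\mathcal W$ be the set of $b\in C^1(I)$ that vanish outside the convex hull of $\operatorname{supp}\rho$ and satisfy $|b|\le\eta_0$ and $|b'|\le\alpha$. Here $\eta_0>0$ is small, depending on $u_0$ and $\delta$. We realise the map $\Theta(y)=y+b(y)$ by feedback.

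Fix a nonzero smooth $\omega\ge0$ supported in $(0,r_0)$. Let $X(x_1;z,s)$ be the orbit of $F+s\,\omega(x_1)Ge$ from $z\in S$, parametrised by $x_1$. Put $Y(z,s)=y(X(r_0;z,s))$. Then $Y(z,0)=y(z)$ and
$$\partial_sY(z,0)=\int\omega\,\frac{\nabla y\cdot Ge}{F_1}\,dx_1\ge c|\nabla y(z)|,$$
where $F_1$ is the first component of $F$. The inequality uses that $|\nabla y|$ changes by a bounded factor along an orbit in the tube.

The implicit function theorem solves $Y(z,s_b(z))=\Theta(y(z))$ for a $C^1$ function $s_b$. It satisfies $|s_b|=O(\|b\|)$ and, for small $\eta_0$, $|\nabla s_b|\le M\alpha$. Multiply $s_b$ by a fixed cutoff that equals one within $d/3$ of $Z$ and vanishes beyond $d/2$. Define
$$v_b\big(X(x_1;z,s_b(z))\big)=s_b(z)\,\omega(x_1)\,e,$$
and set $v_b=0$ elsewhere. For small $\delta_0$, the map on the left is a $C^1$-small perturbation of the flow-box chart. So $v_b$ is well defined and $C^1$, with
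$$\operatorname{Lip}v_b\le M\alpha,\qquad \|v_b\|=O(\|b\|).\tag{13}$$

In the rest of the proof, the *closed loop* is $F+Gv_b$. It differs from $F$ only during passages through the tube that start in $\Sigma$. A passage that starts within $d/3$ of $Z$ changes $y$ to $\Theta(y)$.

For $T>0$, let $g_b(x)$ be the average of $\Phi$ over the closed-loop orbit of $x$ during $[0,T]$. Let $\Sigma_0$ be a small neighbourhood of $\Lambda_F\cap\Sigma$ in $\Sigma$. For small $\eta_0$, closed-loop orbits from $\Sigma_0$ stay near $\Lambda_F$, and so meet $\Sigma$ only within $d/4$ of $Z$. We claim that, uniformly in $b$,
$$g_b(z)=g_b(z')+O(1/T)\qquad\text{if }z,z'\in\Sigma_0\text{ and }y(z)=y(z').\tag{14}$$

By the chain property it suffices to treat $|z-z'|\le3d$. The two orbits leave the tube on a common leaf of $F$, at a comparable distance. They then follow $F$ and converge exponentially, up to a time shift of order $|z-z'|$.

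If either returns to $\Sigma$, it does so after time $t_0$. For large $t_0$, the other then crosses $S$ on the same leaf, at a distance of at most $|z-z'|/100$. Both crossings are within $d/3$ of $Z$, so the argument repeats. The time shifts and the integrals of the distance form convergent geometric series, which proves (14).

We also need the closed-loop exponent. Let $\mathbf n$ be the unit normal to the leaves of $F$, and put $J=\mathbf n\cdot DF\,\mathbf n$. This function is continuous near $\Lambda_F$. Under the linearised flow of $F$, the normal component of a tangent vector grows at rate $J$. A controlled passage multiplies $dy$ by $1+b'(y)$. It therefore multiplies the normal component by $(1+b')\exp(\int J\,dt+o(1))$ as $\|b\|\to0$.

Closed-loop unstable directions are uniformly transversal to the leaves. Hence, uniformly over closed-loop measures,
$$\lambda(\mu)=\mu(J)+\int\log(1+b'(y))\,d\mu_\Sigma+o(1)\qquad(\|b\|\to0).\tag{15}$$

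### C.3 A self-consistent feedback

Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to one below $\Phi_*$ and to zero above $\Phi_*+\alpha$. Put $\hat\chi_b=\chi\circ g_b$. Along closed-loop orbits this function changes at rate $O(1/T)$.

Let $\chi_b(y)$ be the restriction of $\hat\chi_b$ to one fixed unstable arc of $\Lambda_F\cap\Sigma$. Define $\tilde b$, vanishing at the ends of $I$, by
$$\tilde b'=\alpha\rho\,(a-\chi_b),\qquad a=\int\rho\chi_b\,dy\Big/\int\rho\,dy.$$
Thus $\tilde b$ weakens the expansion where the future cost is low and strengthens it where the future cost is high.

Put $\vartheta=\min\{1,\eta_0/\|\tilde b\|\}$. The map $b\mapsto\vartheta\tilde b$ sends $\mathcal W$ continuously into itself. For fixed $T$ the functions $\chi_b$ are uniformly Lipschitz, so the image is relatively compact in $C^1$. By Schauder's theorem there is a fixed point $b=b_T$.

We show that $b_T\to0$. For $z\in\Lambda_F\cap\Sigma$, let $z^+$ be the point at which its $F$-orbit leaves the tube. Let $\mathcal Rz$ be its next return to $\Sigma$ under $F$, after time $t(z)$. The orbit from $z^+$ to $\mathcal Rz$ is also a closed-loop orbit, so
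$$\hat\chi_b(z^+)=\hat\chi_b(\mathcal Rz)+O(t(z)/T).$$
The point $z^+$ is also the closed-loop exit point of a point of $\Sigma_0$ with coordinate $\Theta^{-1}(y(z))$. By (14),
$$\chi_b(\Theta^{-1}(y(z)))=\chi_b(y(\mathcal Rz))+O(t(z)/T).$$

Integrate against $\varpi$. This measure is $\mathcal R$-invariant, projects to Lebesgue measure, and satisfies $\int t\,d\varpi\le1$. A change of variable gives $\int\chi_b\,b'\,dy=O(1/T)$. At the fixed point, this reads
$$\vartheta\alpha\int\rho\,(\chi_b-a)^2\,dy=O(1/T).\tag{16}$$
The factor $\vartheta$ is bounded below independently of $T$. Hence $\|\tilde b\|\to0$, and for large $T$,
$$b_T'=\alpha\rho\,(a_T-\chi_{b_T}),\qquad \|b_T\|\to0.\tag{17}$$
From now on we pass freely to subsequences, and assume $a_T\to a$.

### C.4 The physical measure

*Ruelle's inequality forces $a$ to be close to one.* Every $F$-invariant measure on $\Omega_{u_0}$ has average below $\Phi_*$. By compactness, there are $T_1$ and $\Phi'<\Phi_*$ such that all averages over time $T_1$ on $\Omega_{u_0}$ are less than $\Phi'$. By (4), (13) and (17), this persists on $\Omega_{u_0+v_{b_T}}$ for large $T$. Hence $\hat\chi_{b_T}=1$ on that set.

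Let $\nu$ be the measure with $\Delta(\nu^{u_0})\le\delta$, and put $\nu_T=\nu^{u_0+v_{b_T}}$. Then $\nu_T\to\nu^{u_0}$, and the entropies converge. By (12), for small $\delta_0$,
$$\int\rho\,d(\nu_T)_\Sigma\ge\nu_T(\varphi)\ge c/2 .$$
Use (14), (15), (17) and $\log(1+b')\le b'$ to obtain
$$0\le\lambda(\nu_T)-h(\nu_T)\le\delta-\alpha(1-a)c/2+o(1).$$
Therefore
$$\alpha(1-a)\le M\delta.\tag{18}$$

*Pesin's formula then excludes high cost.* Approximate $u_0+v_{b_T}$ in $C^1$ by polynomials, and let $\mu_T$ be a limit of their physical measures. By the continuity properties noted after Lemma 1, $\mu_T$ is closed-loop invariant and $\lambda(\mu_T)\le h(\mu_T)$.

Let $\mu_T\to\mu_\infty$. This limit is $F$-invariant, and $\limsup h(\mu_T)\le h(\mu_\infty)$. By (17),
$$\log(1+b_T')\ge\alpha\rho(1-\chi_{b_T})-\alpha(1-a_T)-\alpha^2 .$$
Substituting this in (15) and using (18) gives
$$\Delta(\mu_\infty)+\alpha\limsup_{T\to\infty}\int\rho\,(1-\chi_{b_T})\,d(\mu_T)_\Sigma\le M\delta.\tag{19}$$

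Let $\mu'$ be a limit of the finite measures $(1-\hat\chi_{b_T})\mu_T$. Since $\hat\chi_{b_T}$ changes along orbits at rate $O(1/T)$, the measure $\mu'$ is $F$-invariant. Also $\mu'\le\mu_\infty$.

Extend the defect homogeneously to finite measures. It is additive and nonnegative, so (19) gives $\Delta(\mu')\le M\delta$. By (14), (19) and the choice of $\varphi$, we also have $\mu'(\varphi)\le M\alpha$. Inequality (12) now shows that the total mass of $\mu'$ is at most $M\alpha$.

Finally, $g_{b_T}\le\Phi_*+\alpha$ wherever $\hat\chi_{b_T}>0$. Therefore, for large $T$,
$$\mu_T(\Phi)=\mu_T(g_{b_T})\le\Phi_*+\alpha+M\mu_T(1-\hat\chi_{b_T})\le\Phi_*+M\alpha .$$
Fix such a $T$ with $\|v_{b_T}\|<\eta/2$. By (13), a sufficiently late polynomial in the sequence that defines $\mu_T$ has all the required properties. ∎
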